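\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Lower bounds for reducing discrete-time finite horizon optimal switching problems to problems with fewer modes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimal switching problem with $m$ modes, horizon $T$ and signed switching costs is solved by $T$ steps of backward induction. We ask whether solving problems with fewer modes, on the same filtration and dates, can shorten the induction. Suppose a scheme must return the exact value on every filtered probability space, and in each round solves finitely many problems with at most $m-1$ modes. We prove that it needs $T$ rounds. In particular, for $m\ge3$ Dynkin games do not save a single round. If a round may contain countably many such problems, each with an option to abandon, then $\lceil T/2\rceil$ rounds are necessary and sufficient. For data bounded by one, any $q<\lceil T/2\rceil$ such rounds leave a worst-case error of at least $c^{q+1}T$, where $c>0$ depends only on $m$.
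\end{abstract}

\noindent\textbf{MSC2010 Classification:} 93E20, 60G40, 90C39, 68Q17.

\smallskip
\noindent\textbf{Key words:} optimal switching, backward induction, Dynkin games, iterated optimal stopping, lower bounds

\section{Introduction}
When a switching problem has two modes, the difference of its value functions is the value of one Dynkin game \cite{Yushkevich,Guo,MartyrDynkin}. Motivated by this connection, Martyr \cite{Martyr} proved that an explicit backward induction solves the discrete-time problem with any number of modes and signed costs. That induction has $T$ nested steps. One might hope to replace it, for three modes, by a few nested Dynkin games, and more generally to build the $m$-mode solution from a few nested problems with $m-1$ modes. We show that no such reduction is valid on all filtered probability spaces.

\subsection{Literature review}
The explicit induction underlies the numerical methods of \cite{Carmona,Gassiat}, and the recent dual method of \cite{Ye} also works backwards one date at a time. A second approach \cite{Djehiche} solves $m$ optimal stopping problems in each round and admits one more switch per round. In discrete time it is exact after at most $T$ rounds of stopping problems. For optimal stopping with payoffs in $[0,1]$, Chen and Goldberg \cite{Chen} obtain error $1/(q+1)$ from $q$ nested conditional expectations.

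The closest lower bounds concern conditional expectations alone. Hoover and Keisler \cite{Hoover} graded the functionals of a filtered process by the depth to which conditional expectations are nested, and showed that this hierarchy is strict (see also \cite{Bonnier}). Bartl, Beiglb\"ock and Pammer \cite{Bartl} gave processes which agree at depth one but have different optimal stopping values. We borrow from these works the idea of hiding information in the filtration. Their results do not bound the number of rounds considered here, because a single Snell envelope already nests conditional expectations to depth $T$. We know of no earlier lower bound in which entire switching problems count as single operations.

\subsection{Aim and results}
We consider \emph{schemes}, defined in Section~\ref{sec:schemes}. In each round a scheme receives the exact value processes of auxiliary problems with at most $m-1$ modes. These are posed on the given filtration, with one decision per date. Their rewards may be any Borel functions of the data and of earlier answers, but the same functions must be used in every model. The following hold for all $m\ge2$ and $T\ge1$.
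\begin{enumerate}
\item With finitely many auxiliary problems per round, an exact scheme needs $T$ rounds (Theorem~\ref{thm:basic}). Hence the induction of \cite{Martyr} is optimal among these schemes. The bound holds for each fixed cost matrix allowed in \cite{Martyr}, and it also applies to finding an optimal first decision.
\item With countably many problems per round, each with an option to abandon, an exact scheme needs $\lceil T/2\rceil$ rounds, and this number is attained (Theorem~\ref{thm:general} and Proposition~\ref{prop:half}).
\item For these more general schemes and data bounded by one, $q<\lceil T/2\rceil$ rounds leave a worst-case error of at least $c^{q+1}T$, with $c=c(m)>0$ (Theorem~\ref{thm:general}). No fixed number of rounds therefore gives an error that is $o(T)$.
\end{enumerate}
As a complement, Proposition~\ref{prop:approx} shows that with abandonment and bounded data, error $\varepsilon$ is reached in $O(\log^3(2T/\varepsilon))$ rounds, uniformly in $m$. Rapid decay in $q$ is thus unavoidable in the third statement.

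Our examples are finite Markov chains whose state is only partly visible in the data. For schemes built from continuous functions, the lower bounds persist when the data generate the filtration (Remark~\ref{rem:natural}).

\section{Discrete-time optimal switching}
\subsection{Definitions}
\subsubsection{Probabilistic setup.}
Fix $m\ge2$ and $T\ge1$, and put $\I=\{1,\dots,m\}$. A \emph{model} consists of a filtered probability space with filtration $(\F_t)_{0\le t\le T}$, where $\F_0$ is trivial, and square-integrable \emph{data}. The data are adapted running rewards $\Psi_i(t)$, adapted switching costs $\gamma_{ij}(t)$ and $\F_T$-measurable terminal rewards $\Gamma_i$, for $i,j\in\I$. As in \cite{Martyr}, the costs may have either sign and satisfy
\begin{equation}\label{eq:triangle}
\gamma_{ii}(t)=0,\qquad \gamma_{ik}(t)<\gamma_{ij}(t)+\gamma_{jk}(t)\quad\text{for } i\ne j,\ j\ne k.
\end{equation}
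A model is \emph{finite} if its sample space is finite. We write $\E_t$ for $\E[\,\cdot\mid\F_t]$.

\subsubsection{The optimal switching problem.}
Put $R_t(i,j)=\Psi_j(t)-\gamma_{ij}(t)$. A \emph{strategy} is an adapted sequence of modes $u_0,\dots,u_{T-1}$. We always start in mode $u_{-1}=1$, and set
\[
J(u)=\E\Big[\sum_{t<T}R_t(u_{t-1},u_t)+\Gamma_{u_{T-1}}\Big],\qquad V=\sup_u J(u).
\]
By \cite[Theorems 4.1 and 5.2]{Martyr}, $V=Y^1_0$, where
\begin{equation}\label{eq:dp}
Y^i_T=\Gamma_i,\qquad Y^i_t=\max_{j\in\I}\big\{R_t(i,j)+\E_t Y^j_{t+1}\big\}.
\end{equation}

\subsection{Auxiliary problems and schemes}\label{sec:schemes}
\begin{definition}
An \emph{auxiliary problem} has $k\le m-1$ modes and integrable rewards $\rho_t(a,b)$, $\sigma_t(a)$ and $\zeta(a)$, for $1\le a,b\le k$. Its value processes are
\begin{equation}\label{eq:aux}
Z^a_T=\zeta(a),\qquad Z^a_t=\max_{b\le k}\E_t\big[\rho_t(a,b)+Z^b_{t+1}\big]\vee\E_t\sigma_t(a).
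\end{equation}
The last term is the \emph{option to abandon}, and it may be omitted. The rewards need not be adapted, and no triangle inequality is imposed.
\end{definition}

One mode gives conditional expectations, and with abandonment it gives Snell envelopes. Two modes without abandonment give Dynkin games. Indeed, for adapted $L\le U$ take $\rho_t(1,2)=L_t$, $\rho_t(2,1)=-U_t$ and $\rho_t(a,a)=0$. Then $D=Z^1-Z^2$ satisfies $D_t=U_t\wedge(L_t\vee\E_tD_{t+1})$.

\begin{definition}
Let $H^0$ be the list of all data, at all dates. In round $r=1,\dots,q$, a \emph{$q$-round scheme} poses a finite or countable list of auxiliary problems whose rewards are Borel functions of $H^{r-1}$. The list $H^r$ consists of $H^{r-1}$ and all their values $Z^a_t$. The \emph{output} is a Borel function of $H^q$. The lists and functions may depend on $m$ and $T$, but not on the model.

A scheme is \emph{exact} if its output equals $V$ almost surely in every model. It is \emph{basic} if every list is finite and abandonment is not used.
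\end{definition}

Recursion \eqref{eq:dp} is an exact basic scheme with $T$ rounds, each consisting of $m$ conditional expectations.

\section{Maxima of affine functions}
The following fact is a local form of \cite[Theorem 5.4]{Koutschan}, which settled a conjecture of Wang and Sun \cite{Wang}. A short proof is given in the appendix.

\begin{lemma}\label{lem:max}
On no neighbourhood of $0\in\R^m$ is $\max_j y_j$ a finite linear combination of maxima of at most $m-1$ affine functions.
\end{lemma}

\section{The optimality of backward induction}
In this section the costs are a fixed deterministic matrix $(\gamma_{ij})$ satisfying \eqref{eq:triangle}. We construct a Markov chain whose hidden state is the vector of continuation values. Each round of a basic scheme will uncover that state at only one further date.

\subsection{Hiding one step}
Put $\bar\gamma_j=m^{-1}\sum_l\gamma_{lj}$. For $l\in\I$ and $y\in\R^m$, define $F(l,y)\in\R^m$ by
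\[
F_i(l,y)=\max_j\{\gamma_{lj}+y_j-\gamma_{ij}\}.
\]
If $i\ne l$, then \eqref{eq:triangle} shows that $j=i$ is the only maximiser at $y=0$. Hence there is a ball $U_*$ on which
\begin{equation}\label{eq:local}
F_i(l,y)=\gamma_{li}+y_i\quad(i\ne l),\qquad F_l(l,y)=\max_j y_j .
\end{equation}
Here and below, balls are open and centred at $0$.

\begin{lemma}\label{lem:kernel}
Let $U\subseteq U_*$ be a ball. Let $\Phi$ be a finite set of functions on $\I\times U$ such that $\phi(l,\cdot)$ is a maximum of at most $m-1$ affine functions for all $\phi\in\Phi$ and $l\in\I$. Then there are a ball $U'\subseteq U_*$ and probability measures $(\mu_z)_{z\in U'}$ on $\I\times U$, affine in $z$ and with a common finite support, such that:
\begin{enumerate}
\item[(a)] the first marginal of $\mu_z$ is uniform;
\item[(b)] $\int\phi\,d\mu_z$ does not depend on $z$, for every $\phi\in\Phi$;
\item[(c)] $\int F\,d\mu_z=\bar\gamma+z$.
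\end{enumerate}
\end{lemma}

\begin{proof}
Add to $\Phi$ the indicators of the sets $\{l\}\times U$. Suppose that $\sum_i\alpha_iF_i$ lies in the span of $\Phi$. Restricting to $\{l\}\times U$ and using \eqref{eq:local} and Lemma~\ref{lem:max} gives $\alpha_l=0$, for every $l$. Thus every linear form that vanishes on all the vectors $(F(l,y),(\phi(l,y))_{\phi\in\Phi})$ also vanishes on $(e_i,0)$, where $e_i$ is the $i$th unit vector of $\R^m$. So $(e_i,0)$ lies in their span. That is, there are finitely supported signed measures $\nu_1,\dots,\nu_m$ with
\[
\int F\,d\nu_i=e_i,\qquad \int\phi\,d\nu_i=0\quad(\phi\in\Phi).
\]

Choose a finitely supported probability $\lambda$ on $\I\times U$ which has uniform first marginal and charges every atom of every $\nu_i$. Take $\eta\in(0,1)$ so small that
\[
b=\frac{m\eta}{1-\eta}\Big(\bar\gamma-\int F\,d\lambda\Big)\in U,
\]
and let $l^*$ maximise $b_l$. Let $\lambda'$ be uniform on the $m$ points $(l^*,b)$ and $(l,0)$, $l\ne l^*$. By \eqref{eq:local}, $F_i(l,0)=\gamma_{li}$ and $F_i(l^*,b)=\gamma_{l^*i}+b_i$ for all $i$, so $\int F\,d\lambda'=\bar\gamma+b/m$. Therefore $\mu_0=\eta\lambda+(1-\eta)\lambda'$ satisfies $\int F\,d\mu_0=\bar\gamma$. For small $z$, the measures $\mu_z=\mu_0+\sum_iz_i\nu_i$ have all the required properties.
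\end{proof}

\subsection{The lower bound for basic schemes}
\begin{theorem}\label{thm:basic}
Fix a cost matrix satisfying \eqref{eq:triangle} and a basic scheme with $T-1$ rounds. There are two finite models with these costs such that:
\begin{enumerate}
\item their values $V$ differ;
\item the unique optimal first decision is $u_0=1$ in one model and $u_0=2$ in the other;
\item some value of $H^{T-1}$ has positive probability in both.
\end{enumerate}
In particular, an exact basic scheme has at least $T$ rounds.
\end{theorem}

\begin{proof}
\emph{Step 1: the models.} The filtration is generated by a Markov chain $X$, with $X_t=(\xi_t,y_t)\in\I\times U_*$ for $t<T$ and $X_T\in\R^m$. The initial state is $(1,y_0)$, where $y_0$ is a deterministic parameter. The rewards are
\[
\Psi_j(t)=\gamma_{\xi_tj}-\bar\gamma_j\quad(t<T),\qquad \Psi_j(T)=0,\qquad \Gamma=X_T.
\]
Given $\F_{t-1}$, the state $X_t$ has law $\mu^t_{y_{t-1}}$, where $\mu^t_z$ is defined for $z$ in a ball $U_{t-1}\subseteq U_*$. The last kernel $\mu^T_z$ gives mass $1/(2m)\pm z_j/2$ to $\bar\gamma\pm e_j$, for $j\in\I$, and $U_{T-1}$ is small enough for these masses to be positive. For $1\le t<T$, the kernel $\mu^t$ comes from Lemma~\ref{lem:kernel} with $U=U_t$ and a set $\Phi$ to be chosen in Step~2.

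Whatever these choices are, property (c) and \eqref{eq:dp} give, by backward induction,
\[
\E_tY_{t+1}=\bar\gamma+y_t,\qquad Y_t=F(\xi_t,y_t)\qquad(t<T).
\]
At time $0$, choosing mode $j$ is therefore worth the $j$th coordinate of $y_0$. For small $\delta>0$, the parameters $y_0=\delta e_1$ and $y_0=2\delta e_2$ give the first two assertions.

\emph{Step 2: the choice of kernels.} We choose the kernels backwards so that the following statement holds for $t=T,\dots,1$.
\begin{quote}
$(P_t)$: $H^{T-t}$ is a function of $(\xi_0,\dots,\xi_{t-1},X_t,\dots,X_T)$. This function is determined by $\mu^t,\dots,\mu^T$. It does not depend on $y_0$ or on the choice of the earlier kernels.
\end{quote}
Statement $(P_T)$ is clear. Let $1\le t<T$ and assume $(P_{t+1})$. The rewards in round $T-t$ are then known functions of
\[
W=(\xi_0,\dots,\xi_t,X_{t+1},\dots,X_T).
\]
Consider one problem of that round. By the Markov property, its values after time $t$ are known functions of $W$. Since $\mu^{t+1}_y$ is affine in $y$, each conditional expectation in \eqref{eq:aux} at time $t$ is affine in $y_t$ once $\xi_0,\dots,\xi_t$ are fixed. There is no abandonment, so
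\[
Z^a_t=\phi^{a}_{\xi_0,\dots,\xi_{t-1}}(\xi_t,y_t),
\]
where the right side is a maximum of at most $m-1$ affine functions of $y_t\in U_t$.

Let $\Phi$ contain these functions for all problems of the round, all $a$ and all possible $\xi_0,\dots,\xi_{t-1}$. Let it also contain the functions
\begin{equation}\label{eq:future}
(\xi,y)\mapsto\one_{\{\xi=l\}}\,\mu^{t+1}_y(\{x\}),
\end{equation}
for $l\in\I$ and $x$ in the support of $\mu^{t+1}$. This set is finite, and Lemma~\ref{lem:kernel} supplies $\mu^t$.

By (b) for the functions \eqref{eq:future}, the vector $(\xi_t,X_{t+1},\dots,X_T)$ is independent of $\F_{t-1}$, with a known law. By (a), for $1\le s<t$ the variable $\xi_s$ will be uniform and independent of $\F_{s-1}$, however $\mu^s$ is chosen. Consequently, for $s<t$ the conditional expectation of any reward given $\F_s$ is a known function of $\xi_0,\dots,\xi_s$. By (b) again, $\E_{t-1}Z^a_t$ is a known function of $\xi_0,\dots,\xi_{t-1}$. Backward induction in \eqref{eq:aux} now shows that $Z^a_s$ is a known function of $\xi_0,\dots,\xi_s$ for every $s<t$. This proves $(P_t)$.

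\emph{Step 3.} By $(P_1)$, $H^{T-1}$ is the same function of $(X_1,\dots,X_T)$ in both models. The support of $\mu^1_{y_0}$ does not depend on $y_0$, so the two models charge the same paths. The third assertion follows.
\end{proof}

\begin{remark}
The proof uses only that an auxiliary problem has finitely many modes and at most $m-1$ options in each. The maximum may also be replaced by a minimum in some modes. For $m\ge3$, Theorem~\ref{thm:basic} therefore covers optimal stopping, Dynkin games, and multiple stopping with any number of rights and at most one exercise per date.
\end{remark}

\section{The lower bound for general schemes}
With abandonment, an auxiliary problem has $m$ options, and Lemma~\ref{lem:max} no longer applies. We count kinks instead. Along a line, the $m$ value functions of a switching problem can have $m(m-1)$ distinct kinks, whereas those of an auxiliary problem have at most $(m-1)^2$. We attach one bit to each kink and store information in the parity of all the bits. That a parity is invisible to any proper subset of its bits is a standard device.

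\subsection{An explicit Markov chain}
Put $\mathcal E=\I\times\{1,\dots,m-1\}$, $n=m(m-1)$ and $M=8m^3$. Define
\[
g_{ij}=2(m^2+ij)\one_{\{i\ne j\}}\quad(i,j\in\I),\qquad x_{ij}=8m^2j+g_{i,j+1}-g_{ij}\quad((i,j)\in\mathcal E).
\]
The difference $g_{i,j+1}-g_{ij}$ equals $2i$ for $i\notin\{j,j+1\}$, and $\pm2(m^2+j(j+1))$ for $i=j$ and $i=j+1$ respectively. For fixed $j$, these are distinct even integers of modulus less than $4m^2$. Hence the $x_e$, $e\in\mathcal E$, are $n$ distinct even integers in $(0,M)$, and $x_{ij}$ increases with $j$.

The chain alternates between integers $x\in\{0,\dots,M\}$ and bit arrays $\beta\in\{0,1\}^{\mathcal E}$. Let $\beta^*$ have ones in row $m$ and zeros elsewhere, and put $\chi(\beta)=(-1)^{\#\{e:\,\beta_e\ne\beta^*_e\}}$. The transition laws are
\[
\nu_x(\{\beta\})=2^{-n}\Big(1+\frac xM\chi(\beta)\Big),\qquad
\mu_\beta=\frac1n\sum_{e\in\mathcal E}\Big[(1-\beta_e)\delta_{x_e}+\frac{\beta_e}2(\delta_{x_e-1}+\delta_{x_e+1})\Big].
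\]

\begin{lemma}\label{lem:blind}
\begin{enumerate}
\item[(a)] For every $\psi$, the integral $\int\psi\,d\nu_x$ is affine in $x$. It is constant if there is a bit on which $\psi$ does not depend.
\item[(b)] If $\phi$ is a maximum of $k$ affine functions, then $\int\phi\,d\mu_\beta$ depends on at most $k-1$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
Flipping one bit changes the sign of $\chi$, which gives (a). For (b), note that
\begin{equation}\label{eq:second}
\int\phi\,d\mu_\beta=\frac1n\sum_e\phi(x_e)+\frac1{2n}\sum_e\beta_e\big[\phi(x_e+1)-2\phi(x_e)+\phi(x_e-1)\big].
\end{equation}
The bracket vanishes unless $\phi$ has a kink in $(x_e-1,x_e+1)$. These intervals are disjoint, and $\phi$ has at most $k-1$ kinks.
\end{proof}

Call a matrix \emph{admissible} if it has the form $R(i,j)=\alpha_i+\alpha'_j-d_{ij}$, where $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. Such a matrix equals $\Psi_j-\gamma_{ij}$ for $\Psi_j=R(j,j)$ and the signed costs $\gamma_{ij}=\alpha_j-\alpha_i+d_{ij}$. These costs satisfy \eqref{eq:triangle} with weak inequalities.

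The next lemma shows that $m$ modes can carry the dependence on $x$ through two transitions. It is proved by direct calculation in the appendix.

\begin{lemma}\label{lem:transmit}
There are admissible matrices $A,B$ and a number $\kappa\in(0,1)$, depending only on $m$, such that the functions
\[
f_i(x)=\max_{j}\{A(i,j)+jx\},\qquad \tilde f_i(\beta)=\max_j\Big\{B(i,j)+\int f_j\,d\mu_\beta\Big\}
\]
satisfy $\int\tilde f_i\,d\nu_x=\kappa\, i\, x$ for all $i\in\I$ and $x\in\{0,\dots,M\}$.
\end{lemma}

\subsection{Two models which a scheme cannot separate}
\begin{theorem}\label{thm:general}
There is a constant $c\in(0,1)$, depending only on $m$, with the following property. For every $0\le q<\lceil T/2\rceil$ there are two finite models, with all data bounded by one, such that for every $q$-round scheme:
\begin{enumerate}
\item each auxiliary problem has the same values at time $0$ in both models;
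\item in at least one model, the output differs from $V$ by more than $c^{q+1}T$ with positive probability.
\end{enumerate}
In particular, an exact scheme has at least $\lceil T/2\rceil$ rounds.
\end{theorem}

\begin{proof}
\emph{Step 1: the models.} We have $2q+2\le T+1$. Cut the dates, starting from $0$, into $N=\lfloor(T+1)/(2q+2)\rfloor$ blocks of length $2q+2$, and a remainder. Number the \emph{positions} in a block $0,\dots,2q+1$.

In each block, run an independent copy of the chain, with integers at even positions and bit arrays at odd positions. Every copy starts at $x^\circ$, where $x^\circ=0$ in the first model and $x^\circ=M$ in the second. The state is constant on the remainder. The resulting process $X$ generates the filtration.

Both models use the admissible matrices
\[
R_t(i,j)=\begin{cases}
M\,i\,\chi(X_t)&\text{at position }2q+1,\\
\kappa^lA(i,j)&\text{at position }2q-2l,\quad 0\le l<q,\\
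\kappa^lB(i,j)&\text{at position }2q-2l-1,\quad 0\le l<q,\\
0&\text{at position $0$ and on the remainder.}
\end{cases}
\]
If the last block ends at $T$, put $\Gamma_i=M\,i\,\chi(X_T)$. Otherwise put $\Gamma=0$.

\emph{Step 2: the values.} We solve \eqref{eq:dp} backwards through the blocks. Suppose that the value just after a block is a constant $v$, independent of the mode; take $v=0$ for the last block. Since $\int\chi\,d\nu_x=x/M$, the continuation value of mode $j$ at position $2q$ is $jX_t+v$. By Lemma~\ref{lem:transmit} and induction, it is $\kappa^ljX_t+v$ at position $2q-2l$. At position $0$, every mode therefore has value $\kappa^qmx^\circ+v$. Thus $Y^1_0=N\kappa^qmx^\circ$.

Divide all data by a constant $C=C(m)$ which makes them bounded by $1/2$. Then add $\theta\in(0,1/4)$ to every $\gamma_{ij}$ with $i\ne j$. Now \eqref{eq:triangle} holds, and the addition has changed $Y^1_0$ by at most $T\theta$. For small $\theta$, the two values $V$ differ by more than $N\kappa^qmM/(2C)$. Since $N\ge T/(4q+4)\ge2^{-q}T/4$, this gap exceeds $2c^{q+1}T$ for a suitable $c=c(m)$.

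\emph{Step 3: what a round reveals.} For $0\le r\le q$, let $W^r$ list the states at positions greater than $2(q-r)$, in all blocks. We claim that $H^r$ is a function of $W^r$, and that it is the same function in both models. This is clear for $r=0$.

Assume the claim for some $r<q$, and put $p=2(q-r)\ge2$. By Lemma~\ref{lem:blind}(b) with $k=1$, the law $\int\nu_x\,\mu_\beta(dx)$ does not depend on $\beta$. Hence the part of $W^r$ in a given block is independent of that block's states at positions up to $p-1$, and it has the same law in both models.

Take an auxiliary problem of round $r+1$. Its rewards are functions of $W^r$. Let $w_t$ denote the entries of $W^r$ up to date $t$. We show by backward induction that $Z_t$ is a function of $(w_t,X_t)$ at positions $p$ and $p-1$, and a function of $w_t$ alone at all other dates. All these functions will be common to the two models. The assertion holds at $T$. For $t<T$ there are five cases.
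\begin{itemize}
\item \emph{Positions above $p$, and the remainder.} Here $Z_{t+1}$ is a function of $W^r$. The conditional law of $W^r$ given $\F_t$ depends only on $w_t$, and so does $Z_t$.
\item \emph{Position $p$.} Fix $w_t$. By Lemma~\ref{lem:blind}(a), every conditional expectation in \eqref{eq:aux} is affine in $X_t$. So each $Z^a_t$ is a maximum of at most $m$ affine functions of $X_t$.
\item \emph{Position $p-1$.} Fix $w_t$. The conditional expectations of the rewards do not depend on $X_t$. By Lemma~\ref{lem:blind}(b), each $\E_tZ^b_{t+1}$ depends on at most $m-1$ bits of $X_t$. There are at most $m-1$ modes $b$, so $Z_t$ depends on at most $(m-1)^2<n$ bits.
\item \emph{Position $p-2$.} Fix $w_t$. There is a bit on which $Z_{t+1}$ does not depend. By Lemma~\ref{lem:blind}(a), $\E_tZ^b_{t+1}$ does not depend on $X_t$. Neither do the conditional expectations of the rewards.
\item \emph{Positions below $p-2$.} Here $w_{t+1}=w_t$, and every term of \eqref{eq:aux} is a function of $w_t$.
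\end{itemize}
Thus the whole process $Z$ is a function of $W^{r+1}$, which proves the claim. Since $w_0$ is empty and $0\le p-2$, the values $Z^a_0$ agree in the two models.

\emph{Step 4.} The output is the same function of $W^q$ in both models. As $\nu_0$ has full support, every value of $W^q$ charged by the second model is charged by the first. At such a value, the output cannot be within $c^{q+1}T$ of both values $V$.
\end{proof}

\begin{remark}\label{rem:natural}
If the data generate the filtration, their law determines $V$, and one round of countably many expectations reveals that law. So a larger filtration is needed in Theorem~\ref{thm:general}.

It is not needed for schemes whose reward and output functions are continuous in the product topology. Take a finite model on which such a scheme errs. Number its states by an injective map $\iota$. Add $\delta\iota(X_t)$ to every $\Psi_j(t)$ for $t<T$, and $\delta\iota(X_T)$ to every $\Gamma_j$. For small $\delta>0$ the new data determine $X$, so they form a Markov chain which generates the filtration. As $\delta\to0$, the value and, on each path, the output converge to the original ones. Hence the bounds on rounds and on the error in Theorems~\ref{thm:basic} and~\ref{thm:general} persist.
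\end{remark}

\subsection{Attaining the bound}
\begin{proposition}\label{prop:half}
There is an exact scheme with $\lceil T/2\rceil$ rounds and $m$ auxiliary problems per round. If $m\ge3$, there is also an exact scheme with $\lceil T/2\rceil$ rounds which uses countably many problems and no abandonment.
\end{proposition}

\begin{proof}
It suffices to obtain $\E_tY^j_{t+1}$, for all $j$, from $Y_{t+2}$ in one round. Fix $j$ and put $\eta_b=R_{t+1}(j,b)+Y^b_{t+2}$, so that $Y^j_{t+1}=\max_{b\le m}\E_{t+1}\eta_b$. Use $m-1$ modes, with $\rho_{t+1}(a,b)=\eta_b$, with $\sigma_{t+1}(a)=\sigma_t(a)=\eta_m$, and with all other rewards zero. Then $Z^a_{t+1}=Y^j_{t+1}$ and $Z^a_t=\E_tY^j_{t+1}$.

In the same way, two modes without abandonment give $\E_t[s\vee(\theta\cdot\E_{t+1}\eta)]$ for all rational $s$ and $\theta\in\mathbb Q^m$. By the Cram\'er--Wold theorem, these numbers determine the conditional law of $\E_{t+1}\eta$ given $\F_t$. They do so in a Borel way, because an injective Borel map between Polish spaces has a Borel inverse on its Borel image \cite[Section 15.A]{Kechris}. This law determines $\E_tY^j_{t+1}$.
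\end{proof}

\section{Approximate values}
By Theorem~\ref{thm:general}, a scheme with error at most $\varepsilon$ on all data bounded by one needs
\[
q\ge\min\Big\{\lceil T/2\rceil,\ \frac{\log(T/\varepsilon)}{\log(1/c)}-1\Big\}.
\]
We now show that the logarithm cannot be replaced by a power of $T/\varepsilon$. The device of doubling prices comes from algorithms for fractional packing, such as \cite{Garg}.

\begin{proposition}\label{prop:approx}
Let $0<\varepsilon\le1$ and $K=\lceil\log_2(12T^2/\varepsilon)\rceil$. There is a scheme with at most $3K^3$ rounds and finitely many problems per round, using abandonment, whose output is within $\varepsilon$ of $V$ whenever the data are bounded by one.
\end{proposition}

\begin{proof}
Fix a strategy $u$ and adapted prices $\pi_t>0$, for $t<T$. Put $D_t(j,k)=R_t(j,k)-R_t(u_{t-1},u_t)$ and $Z^j_T=\Gamma_j-\Gamma_{u_{T-1}}$. For $t<T$, put
\[
Q^j_t=\max_{k\in\I}\{D_t(j,k)-\pi_t+\E_tZ^k_{t+1}\},\qquad Z^j_t=Q^j_t\one_{\{j\ne u_{t-1}\}},\qquad h_t=Q_t^{u_{t-1}}.
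\]
Since $Z^{u_t}_{t+1}=0$, the choice $k=u_t$ is an abandonment. Hence the $Z^j_t$ with $j\ne u_{t-1}$, listed in increasing order of $j$, are the values of an auxiliary problem. A second round gives the $\E_tZ^k_{t+1}$. Note that $h_t$ is nonincreasing in the prices and that $h_t\le6T-\pi_t$.

For a strategy $v$, let $C(v)=\{t:(v_{t-1},v_t)\ne(u_{t-1},u_t)\}$, and put
\[
\Delta_t=D_t(v_{t-1},v_t)-\pi_t\one_{\{t\in C(v)\}}+\E_tZ^{v_t}_{t+1}-Z^{v_{t-1}}_t .
\]
Telescoping gives
\begin{equation}\label{eq:tel}
J(v)-J(u)=\E\sum_{t\in C(v)}\pi_t+\E\sum_{t<T}\Delta_t.
\end{equation}
If all $h_t\le0$, then $\Delta_t\le0$ for every $v$, and so $V-J(u)\le\E\sum_t\pi_t$.

The \emph{greedy} strategy $v$ takes $v_t=u_t$ when $v_{t-1}=u_{t-1}$ and $h_t\le0$. Otherwise it takes the smallest maximiser in $Q^{v_{t-1}}_t$. For this strategy $\Delta_t\ge0$. Moreover $h_t>0$ implies $t\in C(v)$, because the choice $k=u_t$ in $Q^{u_{t-1}}_t$ yields $-\pi_t<0$.

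Start from $\pi_t=\varepsilon/(2T)$. For $l=1,\dots,K$, compute the greedy strategy $v^l$ and then double the prices on $C(v^l)$. If $h_t>0$ for the final prices, then $h_t>0$ at every stage, so $\pi_t$ was doubled $K$ times. Then $\pi_t\ge6T$, a contradiction. So all $h_t\le0$ at the end. By \eqref{eq:tel}, the $l$th doubling raises $\E\sum_t\pi_t$ by at most $J(v^l)-J(u)$. Hence
\[
V-J(u)\le\frac\varepsilon2+\sum_{l=1}^K\big(J(v^l)-J(u)\big).
\]

Use one more round to compute the $J(v^l)$, and replace $u$ by the best $v^l$. This phase takes $2K+1$ rounds and changes $G=V-J(u)-\varepsilon/2$ to at most $(1-1/K)G$. Starting from a constant strategy, we have $G\le6T$. After $K^2$ phases, $G\le6Te^{-K}\le\varepsilon/2$. The scheme outputs the final $J(u)$.
\end{proof}

\section{Conclusion}
For exact computation on general filtered probability spaces, the backward induction of \cite{Martyr} cannot be shortened by solving finitely many problems with fewer modes in each round. Allowing countably many such problems and an option to abandon saves a factor of two and no more. In this sense the link between two-mode switching and a single Dynkin game has no analogue for three or more modes. For fixed $m$, bounded data and accuracy $\varepsilon$, the number of rounds is at least of order $\min\{T,\log(T/\varepsilon)\}$ and at most of order $\log^3(2T/\varepsilon)$. We have not determined the exact order between these two bounds.

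\appendix
\section{Supplementary proofs}
\begin{proof}[Proof of Lemma~\ref{lem:max}]
Restrict to $y_m=0$, and put $d=m-1$ and
\[
G(z)=\max(0,z_1,\dots,z_d)=\int_0^\infty\Big(1-\prod_{l\le d}\one_{\{z_l\le s\}}\Big)ds,\qquad z\in\R^d.
\]
In the sense of distributions, $\partial_1\cdots\partial_dG=(-1)^{d+1}\int_0^\infty\delta_{(s,\dots,s)}\,ds$. Therefore
\begin{equation}\label{eq:fund}
(\partial_1+\dots+\partial_d)\,\partial_1\cdots\partial_d\,G=(-1)^{d+1}\delta_0.
\end{equation}
Let $\phi=\max(\ell_1,\dots,\ell_k)$, with $k\le d$ and each $\ell_i$ affine on $\R^d$. There is a direction $w\ne0$ along which the $k-1$ functions $\ell_i-\ell_1$ are all constant, and then $\partial_w^2\phi=0$.

Suppose that $G$ agrees near $0$ with a finite linear combination of such functions. The product $Q(\partial)$ of the corresponding operators $\partial_w^2$ annihilates $G$ near $0$. By \eqref{eq:fund}, $Q(\partial)\delta_0=0$. This is impossible, because $Q$ is a nonzero polynomial.
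\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transmit}]
Put $A(i,j)=-4m^2j(j-1)-g_{ij}$. The off-diagonal entries of $g$ lie in $(2m^2,4m^2)$, so $A$ is admissible. The line $A(i,j+1)+(j+1)x$ exceeds the line $A(i,j)+jx$ by $x-x_{ij}$. Since $x_{ij}$ increases with $j$,
\[
f_i(x)=A(i,1)+x+\sum_{j<m}(x-x_{ij})^+.
\]
Put $w=1/(2n)$ and $S_i=\sum_{j<m}\beta_{ij}$. By \eqref{eq:second}, $\int f_i\,d\mu_\beta=\lambda_i+wS_i$ for some constants $\lambda_i$.

With constants $\alpha_i$ to be chosen, define the admissible matrix
\[
B(i,j)=-\alpha_i-\lambda_j-w(m-2)\one_{\{j=m\}}-w\frac{(j-i)^+}m .
\]
Then
\[
\tilde f_i=-\alpha_i+w\max\Big\{G_i,\ S_m-(m-1)+\frac im\Big\},\qquad G_i=\max_{j<m}\Big\{S_j-\frac{(j-i)^+}m\Big\}.
\]
The second entry of the first maximum is at most $i/m$, and it is positive only if $S_m=m-1$. If $S_j\ge1$ for some $j<m$, then $G_i\ge i/m$. Otherwise $G_i=0$. It follows that
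\[
\tilde f_i(\beta)=-\alpha_i+wG_i(\beta)+\frac{wi}m\one_{\{\beta=\beta^*\}}.
\]
The function $G_i$ does not depend on row $m$, so $\int G_i\,d\nu_x$ is constant by Lemma~\ref{lem:blind}(a). Also $\nu_x(\{\beta^*\})=2^{-n}(1+x/M)$. Choose $\alpha_i$ so that $\int\tilde f_i\,d\nu_0=0$. Then $\int\tilde f_i\,d\nu_x=\kappa\,i\,x$ with $\kappa=w2^{-n}/(mM)$.
\end{proof}

\end{document}
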